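# BOOLEAN COMPRESSED SENSING: EXACTNESS OF THE LP RELAXATION FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Malioutov and Malyutov showed that a linear programming (LP) relaxation of noiseless group testing recovers up to $K$ faulty items whenever the pooling matrix is $K$-disjunct. We give a simpler proof. We write the LP constraints as one clipped linear equation, and the result follows from a single inequality and its equality case. The argument does not split the items into faulty and normal cases, or the tests into positive and negative ones. It uses no auxiliary decoder, rank argument or objective function. It also yields the two consequences drawn in the original paper. The LP succeeds whenever the baseline decoder succeeds and the true vector is a sparsest solution, and $O(K\log N)$ random tests on $N$ items recover a fixed $K$-sparse vector with high probability.

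***Index Terms***— group testing, LP relaxation, disjunct matrices, clipped measurements

## 1. INTRODUCTION

If a mixture of blood samples tests negative, then every donor is cleared at once. Group testing, which goes back to Dorfman [1], exploits this to find a few faulty items among many. We consider the noiseless non-adaptive problem, where the pools are fixed in advance and each test reports whether its pool contains a faulty item.

Finding the smallest set of items that explains the outcomes is an integer program. Malioutov and Malyutov [2] studied its LP relaxation. Their main theoretical result [2, Lemma 1] is that the relaxation is exact when the matrix is $K$-disjunct and the input is $K$-sparse. Malioutov and Varshney [3] carried the method over to rule learning. Chan et al. [4] analyzed related programs on random designs, including a pure feasibility problem for the case where the number of faulty items is known. Aldridge [5] proved that the LP succeeds whenever the definite defectives decoder of [6] does (see also [7, Section 2.6]).

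The arguments in [2] and [5] are the simplest we know. Both treat normal items through the negative tests, and then treat faulty items by a second argument through the positive tests. We replace these by one inequality that holds for every item. The contribution is this simplification, and the recovery guarantees themselves are known.

Section 2 fixes notation and credits the ideas we borrow. Section 3 gives the proof and its consequences, and Section 4 compares it with the earlier proofs.

## 2. COMBINATORIAL GROUP TESTING

Let $1\le K<N$. The unknown vector is $\mathbf{x}^*\in\{0,1\}^N$. Items in its support $S$ are *faulty*, and the rest are *normal*. The vector is *$K$-sparse* if $|S|\le K$. The tests are the rows of a matrix $A\in\{0,1\}^{M\times N}$, and test $i$ contains item $j$ when $A_{ij}=1$. The outcome $y_i$ is 1 if test $i$ contains a faulty item, and 0 otherwise. We abbreviate this as

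$$\mathbf{y}=A\vee\mathbf{x}^*, \tag{1}$$

and reserve $A\mathbf{x}$ for the ordinary product over the reals.

### 2.1. Disjunct matrices

The following notion is due to Kautz and Singleton [8].

**Definition 1** *The matrix $A$ is $K$-disjunct if, for every item $j$ and every set $T$ of at most $K$ other items, some test contains $j$ and no item of $T$.*

Requiring $|T|=K$, as in [2], gives the same class of matrices: since $K<N$, a smaller set can be enlarged to size $K$ while avoiding $j$.

### 2.2. Recovery algorithms

Two decoders appear in the earlier proofs. We need them only for comparison.

**Baseline decoder.** An item is declared normal if it lies in a negative test, and faulty otherwise.

**Definite defectives (DD) [6].** All items in negative tests are discarded. An item is then declared faulty exactly when it is the last one remaining in some positive test.

### 2.3. Parallels with compressed sensing

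We borrow three familiar ideas, although no result from these papers is needed. A sum of non-negative entries bounds each of them, with equality when the others vanish; this underlies the count-min sketch [9]. A saturated measurement amounts to an inequality constraint [10], a correspondence that we read in reverse. Finally, non-negativity can leave an underdetermined system with only one solution, so that the objective plays no role [11, 12].

## 3. EXACTNESS OF THE LP RELAXATION

The relaxation in [2] is

$$\begin{aligned}\min\sum_j x_j\quad\text{over }\mathbf{x}\in[0,1]^N\text{ such that}\quad &(A\mathbf{x})_i\ge 1\ \text{ if } y_i=1,\\ &(A\mathbf{x})_i=0\ \text{ if } y_i=0.\end{aligned}\tag{2}$$

In other words, $\mathbf{x}\in[0,1]^N$ is feasible exactly when

$$\min\{1,(A\mathbf{x})_i\}=y_i\quad\text{for all } i. \tag{3}$$

By (1), $\mathbf{x}^*$ is feasible.

**Theorem 1** *Let $A$ be $K$-disjunct, let $\mathbf{x}^*\in\{0,1\}^N$ be $K$-sparse, and let $\mathbf{y}=A\vee\mathbf{x}^*$. Then $\mathbf{x}^*$ is the only feasible point of (2), and hence its unique optimal solution.*

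*Proof.* Let $\mathbf{x}$ be feasible. For each item $j$, disjunctness gives a test $i=i(j)$ that contains $j$ and no item of $S\setminus\{j\}$, so

$$x_j\ \le\ \min\{1,(A\mathbf{x})_i\}\ =\ y_i\ =\ x_j^*. \tag{4}$$

As this holds for every $j$, the vector $\mathbf{x}$ vanishes outside $S$. But then $(A\mathbf{x})_{i(j)}=x_j$ for every $j$, and (4) is an equality. $\diamond$

### 3.1. Arbitrary matrices

Say that a test *isolates* $j$ if it contains $j$ and no item of $S\setminus\{j\}$. The proof above used only that every item has such a test. This condition is also necessary for the feasible set to be a single point. Items with no isolating test are the totally disguised items used for lower bounds in [13].

**Corollary 1** *For any binary $A$ and $\mathbf{x}^*$, with $\mathbf{y}=A\vee\mathbf{x}^*$, the following are equivalent:*

*(a) every item is isolated by some test;*

*(b) $\mathbf{x}^*$ is the only feasible point of (2);*

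*(c) flipping any one entry of $\mathbf{x}^*$ changes some test outcome.*

*They hold, in particular, if the baseline decoder returns $\mathbf{x}^*$ and no boolean vector with fewer ones has outcomes $\mathbf{y}$.*

*Proof.* The proof of Theorem 1 shows that (a) implies (b). Every boolean vector with outcomes $\mathbf{y}$ is feasible, so (b) implies (c). A test whose outcome changes when entry $j$ is flipped must isolate $j$, so (c) implies (a).

For the last claim we check (c). Each normal item lies in a negative test, because the baseline decoder is correct, so flipping a 0 changes an outcome. Flipping a 1 gives a vector with fewer ones, so it also changes an outcome. $\diamond$

The last claim contains the comparison with the baseline decoder made in [2, Section 3.2].

### 3.2. Required number of tests

The $O(K\log N)$ bound in [2] is obtained by citing an analysis of the baseline decoder. The usual union bound, as in [4], applies directly to condition (a).

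**Corollary 2** *Fix a $K$-sparse $\mathbf{x}^*\in\{0,1\}^N$ and $\delta>0$. Let the entries of $A$ be independent Bernoulli variables with mean $p=1/(K+1)$, and let $\mathbf{y}=A\vee\mathbf{x}^*$. If*

$$M\ge e(1+\delta)(K+1)\ln N,$$

*then $\mathbf{x}^*$ is the only feasible point of (2) with probability at least $1-N^{-\delta}$.*

*Proof.* A given test isolates a given item with probability at least $p(1-p)^K=p(1+1/K)^{-K}\ge p/e$. The tests are independent, so (a) fails with probability at most $N\exp(-Mp/e)\le N^{-\delta}$. $\diamond$

## 4. COMPARISON WITH EARLIER PROOFS

**The original proof [2].** This proof deletes the columns that meet a negative test, and relies on the correctness of the baseline decoder to know that only faulty columns remain. It observes that the remaining matrix has full rank, although this is not needed later. It then applies disjunctness again to find a private row for each remaining column, and that row forces $x_j\ge1$.

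**The proof through DD [5].** Here the negative tests force some coordinates to 0, the tests with one remaining item force others to 1, and the objective sends the rest to 0. To deduce exact recovery on $K$-disjunct matrices, one must also check that DD succeeds on them. That check again treats normal and faulty items separately.

**What is saved.** Even with every dispensable step removed, both routes consist of two arguments. One combines disjunctness with the equality constraints, and the other combines disjunctness with the inequality constraints. Our proof has one application of disjunctness, one kind of constraint and one estimate. The witnessing tests are the same as before, but the second argument has become the equality case of the first. The gain in length is modest, since the earlier proofs were already short.

The case distinction is not merely hidden in the notation, because the proof of Theorem 1 never uses that $\mathbf{x}^*$ or $\mathbf{y}$ is binary. Let $A$ be $K$-disjunct, take any $\mathbf{x}^*\in[0,1]^N$ with at most $K$ non-zero entries, and put $y_i=\min\{1,(A\mathbf{x}^*)_i\}$. The same proof, word for word, shows that $\mathbf{x}^*$ is the only solution of (3) in $[0,1]^N$.

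**Scope.** Aldridge's result also covers some non-disjunct instances where the objective matters, and we do not reprove it. For example, take the tests $\{1\}$ and $\{1,2\}$ with $\mathbf{x}^*=(1,0)$. Both DD and the LP succeed, although the feasible set is the segment $\{1\}\times[0,1]$.

## 5. CONCLUSION

The constraints of the noiseless group testing LP say that $A\mathbf{x}$, clipped at 1, equals $\mathbf{y}$. For a $K$-disjunct matrix and a $K$-sparse input, one inequality and its equality case show that this equation has a single solution in the unit cube. This proves the recovery theorem of [2] in full, and the same argument gives its comparison with the baseline decoder and its $O(K\log N)$ bound for random designs.

## 6. REFERENCES

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, no. 4, pp. 436–440, 1943.

[2] D. Malioutov and M. Malyutov, "Boolean compressed sensing: LP relaxation for group testing," in *Proc. IEEE ICASSP*, 2012, pp. 3305–3308.

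[3] D. Malioutov and K. Varshney, "Exact rule learning via Boolean compressed sensing," in *Proc. ICML*, PMLR vol. 28, no. 3, 2013, pp. 765–773.

[4] C. L. Chan, S. Jaggi, V. Saligrama, and S. Agnihotri, "Non-adaptive group testing: Explicit bounds and novel algorithms," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 3019–3035, 2014.

[5] M. Aldridge, "On the optimality of some group testing algorithms," in *Proc. IEEE ISIT*, 2017, arXiv:1705.02708.

[6] M. Aldridge, L. Baldassini, and O. Johnson, "Group testing algorithms: Bounds and simulations," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, pp. 3671–3687, 2014.

[7] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, no. 3–4, pp. 196–392, 2019.

[8] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, no. 4, pp. 363–377, 1964.

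[9] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, no. 1, pp. 58–75, 2005.

[10] J. N. Laska, P. T. Boufounos, M. A. Davenport, and R. G. Baraniuk, "Democracy in action: Quantization, saturation, and compressive sensing," *Appl. Comput. Harmon. Anal.*, vol. 31, no. 3, pp. 429–443, 2011.

[11] A. M. Bruckstein, M. Elad, and M. Zibulevsky, "On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations," *IEEE Trans. Inf. Theory*, vol. 54, no. 11, pp. 4813–4820, 2008.

[12] M. Wang, W. Xu, and A. Tang, "A unique 'nonnegative' solution to an underdetermined system: From vectors to matrices," arXiv:1003.4778, 2010.

[13] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," arXiv:1801.08590, 2018.
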